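# The Price of Invisibility: Sharp Limits of Defending Federated Learning via Ranking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rank-based defenses such as MANDERA protect federated learning by looking for anomalies in the rank matrix of the messages. We ask how much harm an attacker can do while leaving the distribution of that matrix exactly unchanged. Suppose that the benign messages are Gaussian and that a fraction $\varepsilon$ of the $n$ nodes is malicious. Among all defenses that average the messages with weights computed from the ranks, the minimax bias is asymptotically $\sqrt{2\varepsilon/\pi}\,\log n/((1-\varepsilon)n)$ standard deviations. A trimmed mean attains this value. The median does not: its bias has order $n^{-3/4}$, and we identify the constant. Inspecting the rows of the rank matrix one at a time leaves a bias of constant order, whereas inspecting pairs of rows gives the same minimax bias as inspecting the whole matrix. We turn this into an asymptotically optimal test with a guarantee against every attack.

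## 1. Introduction

In federated learning, a central node trains a model by aggregating gradients reported by $n$ local nodes. A Byzantine attacker controls a fraction $\varepsilon$ of these nodes and may choose their messages after seeing the benign ones. The bias of the aggregate is of particular concern, because noise averages out over training while bias accumulates (Baruch et al., 2019; Karimireddy et al., 2021).

One line of defense is robust estimation, for example by the coordinate-wise median or trimmed mean (Yin et al., 2018). In the Gaussian model, the median has the smallest worst-case asymptotic bias among translation-equivariant estimators (Huber, 1964). That bias is $\Phi^{-1}(1/(2-2\varepsilon))$, which does not decrease with $n$. Methods that track the numerical messages of each node over time can remove such error floors (Alistarh et al., 2018; Karimireddy et al., 2021).

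Another line detects malicious nodes from ranks, which are scale-free and have a known law in the absence of an attack. MANDERA (Zhu et al., 2021) ranks every column of the message matrix and clusters the nodes by the mean and variance of their ranks. Xie et al. (2023) monitor ranks of residuals sequentially. Zhu et al. analyze four specific attacks and argue that an attacker must be weaker or more sophisticated to escape. They suggest two improvements: using higher moments of each row, and combining detection with robust estimation.

Attacks designed to evade particular detectors are well known (Baruch et al., 2019; Bhagoji et al., 2019). To our knowledge, however, no previous work asks how much damage remains possible for an attacker who evades *every* rank-based detector.

In this paper, we answer that question with sharp constants. The table gives the asymptotic worst-case bias in standard deviations. Here $n_b=(1-\varepsilon)n$, and $0<\gamma_\infty<\gamma_2\approx1.471$ are absolute constants.

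| The attack preserves the law of | Median | Best rank-weighted defense |
|---|---|---|
| each row of the rank matrix | constant order | constant order |
| each pair of rows | $\gamma_2\sqrt\pi\,\varepsilon^{1/4}n_b^{-3/4}$ | $\sqrt{2\varepsilon/\pi}\,(\log n)/n_b$ |
| the whole rank matrix | $\gamma_\infty\sqrt\pi\,\varepsilon^{1/4}n_b^{-3/4}$ | $\sqrt{2\varepsilon/\pi}\,(\log n)/n_b$ |

Thus higher moments of rows cannot remove the constant bias, but a test on pairs of rows followed by a trimmed mean can. Once the ranks are audited, the median loses its classical optimality by a polynomial factor.

Several of our ingredients have precedents. Treating perfect undetectability as a coupling constraint comes from steganography (Schroeder de Witt et al., 2023). The exponent $3/4$ is that of the Bahadur (1966) representation. The factor $\pi^{-1}\log n$ is the growth rate of the norm of triangular truncation, for which Hilbert's matrix is the classical example (Angelos et al., 1992).

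## 2. Mathematical formulation of invisible Byzantine attacks

Let $M\in\mathbb R^{n\times p}$ be the message matrix. Its rows belong to $n_b$ benign nodes $\mathcal I_b$ and $n_m$ malicious nodes $\mathcal I_m$. As in Zhu et al. (2021), the benign entries are independent and Gaussian, with law $\mathcal N(\mu_j,\sigma_j^2)$ in column $j$. An *attack* is any randomized map from the benign rows to the malicious rows.

Let $R$ be the matrix of column-wise ranks, in increasing order and with ties broken at random. Without an attack, its columns are independent uniform permutations. We call this the *null law*.

**Definition 2.1 (Invisible attack).** An attack is *$r$-invisible* if every $r$ rows of $R$ have their null joint law. It is *invisible* if this holds for $r=n$.

Against an invisible attack, every test based on $R$ has power equal to its level.

**Definition 2.2 (Rank-weighted defense).** A defense $A$ is *rank-weighted* if its output $A_j$ is a convex combination of the entries of column $j$, with weights determined by $j$, the whole matrix $R$ and independent randomness. Its worst-case bias is
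$$b_r(A)=\sup|\mathbb EA_j-\mu_j|/\sigma_j,$$
where the supremum is over $j$, over sets $\mathcal I_m$ of size $n_m$, and over $r$-invisible attacks.

This class contains every rank-based detector followed by a mean, median or trimmed mean of the retained nodes. In particular, it contains MANDERA. By equivariance, we may take $\mu_j=0$ and $\sigma_j=1$.

Write
$$\varepsilon=\frac{n_m}n,\qquad q=1-\varepsilon,\qquad \lambda=\log n,\qquad Q=\Phi^{-1},\qquad \rho_n=\frac{\sqrt\varepsilon\,\log n}{\pi n_b}.$$
We let $n\to\infty$ with $\varepsilon$ tending to a limit in $(0,1/2)$. Positive constants $c,C$ may depend on this limit and change from line to line.

Let $Z_1\le\dots\le Z_n$ be a sorted column. A rank $k$ is *central* if $n_m<k\le n-n_m$. A *window* is a set $I=\{t+1,\dots,n-t\}$ with $n_m\le t<n/2$, and it is *wide* if $|I|\ge n\lambda^{-1/4}$. Define
$$T_I=\frac1{|I|}\sum_{k\in I}Z_k,\qquad a_I=\frac1{|I|}\sum_{k\in I}Q'(k/n).$$
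For the $\alpha$-trimmed mean, $a_I\to2Q(1-\alpha)/(1-2\alpha)$. Let $T^\circ$ be the trimmed mean on the smallest wide window. For this window, $a_I\to\min Q'=\sqrt{2\pi}$.

## 3. Worst-case bias via statistical analysis of the rank matrix

### 3.1. From attacks to couplings

Fix a column, with benign order statistics $X_1<\dots<X_{n_b}$. Its *pattern* is the binary word $\xi$ in which $\xi_k=1$ if rank $k$ belongs to a benign node. Put
$$S_k=\xi_1+\dots+\xi_k,\qquad W_k=S_k-qk.$$
Under the null law, $\xi$ is uniform among words with $n_b$ ones.

Every coupling of $X$ with such a word can be realized by an attack. The attacker draws $\xi$ given $X$ and places distinct values in the gaps that $\xi$ prescribes. Each value lies within $1/n$ above the preceding benign value, or within $1/n$ below $X_1$ if there is none. The values are then dealt to the malicious nodes in random order. We call this attack *canonical*.

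The order of the benign nodes is uniform and independent of $X$. Hence, given $(\xi,Z)$, the rank vector of a canonical attack is uniform among those with pattern $\xi$. The joint law of any $r$ ranks is therefore determined by the mixed moments of $\xi$ of order at most $r$. This proves the following lemma.

**Lemma 3.1.** *Canonical attacks applied independently to the columns are $r$-invisible if their patterns have the null mixed moments up to order $r$. They are invisible if their patterns are uniform.*

Conversely, $\xi_k=\sum_{i\in\mathcal I_b}\mathbb I(R_{ij}=k)$. So every 2-invisible attack has $\mathbb E\xi_k=q$ and $\operatorname{Cov}(\xi_k,\xi_l)=-q\varepsilon/(n-1)$ for $k\ne l$. With $\kappa^2=n/(n-1)$, it therefore satisfies
$$\mathbb E\Big(\sum_ka_k(\xi_k-q)\Big)^2\le\kappa^2q\varepsilon\|a\|_2^2\quad(a\in\mathbb R^n),\qquad \max_k|\mathbb EW_k|\le1.\tag{1}$$
We call an attack on one column *$\kappa$-balanced* if (1) holds, where $1\le\kappa\le2$.

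Represent the benign values as
$$X_i=Q\Big(\frac{E_1+\dots+E_i}{E_1+\dots+E_{n_b+1}}\Big),$$
where $(E_i)_{i\in\mathbb Z}$ are independent standard exponentials. Let $\beta$ be the continuous function with $\beta(0)=0$ and slope $E_i-1$ on $(i-1,i)$.

**Lemma 3.2.** *For a $\kappa$-balanced attack and a central rank $k$, we have $|Z_k|\le\max_i|X_i|$ and*
$$Z_k=Q(k/n)+\frac{Q'(k/n)}{n_b}\Big[W_k+\beta(S_k)-\frac kn\beta(n_b+1)\Big]+\delta_k,$$
*where $\mathbb E|\delta_k|\le C(\sqrt\lambda+\mathbb EE_{S_k+1})/n$. For a canonical attack, the term $\mathbb EE_{S_k+1}$ can be omitted.*

The bias is thus governed by $\mathbb E\beta(S_k)$. Although the walk $\beta$ is centered, the attacker chooses $S_k$ after seeing all of it. Lemma 3.2 and the results below are proved in the supplement.

### 3.2. Single rows are not enough

**Theorem 3.3 (Behavior under 1-invisible attacks).** *For large $n$, every rank-weighted defense has $b_1(A)\ge c$. For the median or any trimmed mean, a single 1-invisible attack produces such a bias in all columns at once.*

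Under these attacks, every statistic of a single row, including each of its moments, has exactly its null distribution.

### 3.3. Sharp results for the median and the trimmed mean

Let $B$ be a two-sided standard Brownian motion. For a law $\nu$ on $\mathbb R$, define
$$\mathcal F(\nu)=\sup\{\mathbb EB(\tau):\tau\sim\nu\},$$
where the supremum is over all couplings. This is Fernique's functional; see van Handel (2025). Let $v\approx0.26356$ be the variance of Chernoff's distribution, the law of $\arg\max_u(B(u)-u^2)$ (Groeneboom and Wellner, 2001).

**Theorem 3.4 (Behavior of the median).** *Put $\gamma_2=4v^{3/4}$ and $\gamma_\infty=\mathcal F(\mathcal N(0,1))$. Then $0<\gamma_\infty<\gamma_2$, and along odd $n$,*
$$b_2(\mathrm{median})\sim\gamma_2\sqrt\pi\,\varepsilon^{1/4}n_b^{-3/4},\qquad b_n(\mathrm{median})\sim\gamma_\infty\sqrt\pi\,\varepsilon^{1/4}n_b^{-3/4}.$$

The attacker cannot obtain this gain at many ranks simultaneously, so averaging over a window helps.

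**Theorem 3.5 (Behavior of the trimmed mean).** *Uniformly over wide windows $I$ and $2\le r\le n$,*
$$b_r(T_I)=(1+o(1))\,a_I\rho_n.$$

The extremal attack makes the numbers of malicious values in the benign gaps follow a Hilbert transform of the gap lengths. It shifts every central order statistic at once, so no choice of weights escapes it.

**Theorem 3.6 (Minimax bias).** *Uniformly in $p$ and $2\le r\le n$,*
$$\inf_{A\text{ rank-weighted}}b_r(A)=(1+o(1))\sqrt{\frac{2\varepsilon}\pi}\,\frac{\log n}{n_b},$$
*and $T^\circ$ attains this value. If $A$ gives weight to a non-central rank with positive null probability, then $b_n(A)=\infty$. This is the case for MANDERA when $p\ge n$.*

### 3.4. Defense via an audit of pairs of rows

We now drop the assumption that the attack is invisible. Let $P_j$ be the $n\times n$ matrix with entries $\mathbb I(R_{ij}=k)-1/n$, and let $T_{I,j}$ be the trimmed mean of column $j$.

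**Algorithm 1 (Pairwise rank audit).**

*Input:* the message matrix $M$ and a wide window $I$.

1. Compute $\bar P=p^{-1}\sum_jP_j$ and $\Lambda=\frac{n-1}p\sum_j\operatorname{vec}(P_j)\operatorname{vec}(P_j)^\top$.
2. Pass if $\|\bar P\|_{\rm op}\le1/n$ and $\|\Lambda\|_{\rm op}\le1+\lambda^{-1/4}$. Otherwise raise an alarm.

*Output:* the trimmed means $T_{I,1},\dots,T_{I,p}$ if the audit passes.

The algorithm runs in polynomial time, and each entry of $\Lambda$ involves at most two rows of $R$. We measure damage by the *drift*
$$d=\frac1p\sum_{j=1}^p\frac{T_{I,j}-\mu_j}{\sigma_j}.$$
Any other choice of signs, fixed in advance, is handled by flipping columns before ranking. If the columns are successive epochs of one coordinate, $d$ is the time-averaged standardized error of that coordinate.

**Theorem 3.7 (Robustness guarantee).** *Suppose that $p\ge n^2\lambda^2$.*

*(a) Without an attack, the audit passes with probability tending to one.*

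*(b) For every attack and all large $n$,*
$$\mathbb P\big(\text{the audit passes and }|d|>a_I\rho_n+C\lambda^{11/12}/n\big)\le2e^{-p/n^2}.$$

*(c) For every $\eta>0$, some invisible attack gives $d\ge(1-\eta)a_I\rho_n$ with probability tending to one. Hence no test based on $R$ that satisfies (a) can improve the leading term in (b).*

The alarm can be replaced by a search for nodes to retain. Among all sets of $n_b$ nodes, choose one that passes the audit after its rows are re-ranked, and apply $T^\circ$ to it. If no set passes, use the median.

**Corollary 3.8.** *If $\lim\varepsilon<1/3$ and $p\ge n^3$, this rank-weighted defense has drift $O((\log n)/n)$ with probability tending to one, uniformly over all attacks.*

## 4. Conclusions and Discussions

An attacker can bias every rank-weighted defense without changing the law of the rank matrix. The unavoidable bias, however, is only of order $(\log n)/n$, far below the sampling error $n^{-1/2}$. To reach it, the defense should examine pairs of rows and average over many central ranks.

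The results have limits. The minimax theorem concerns rank-weighted defenses, and does not cover rules that compute their weights from numerical values. The audit controls drift along directions fixed in advance, rather than Euclidean error. It also needs many independent columns, and our error terms decay slowly. The search in Corollary 3.8 takes exponential time. We do not know an efficient replacement for that search, or a closed form for $\gamma_\infty$.

## Supplement: Technical Proofs

Throughout, $h=n_b$ and $\beta^*=\max_{0\le i\le h+1}|\beta(i)|$. Doob's inequality gives $\mathbb E(\beta^*)^2\le Cn$.

### A.1. Proof of Lemma 3.2

If $\xi_k=1$, then $Z_k=X_{S_k}$. If $\xi_k=0$ and $k$ is central, then $1\le S_k\le h-1$ and $X_{S_k}\le Z_k\le X_{S_k+1}$. This gives $|Z_k|\le\max_i|X_i|$.

Put $H=1+|W_k|+\beta^*$, so that $\mathbb EH^2\le Cn$. We have
$$\Phi(X_{S_k})-\frac kn=\frac{W_k+\beta(S_k)-(k/n)\beta(h+1)-k/n}{h+1+\beta(h+1)}.$$
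For small $c$, on $\{H\le cn\}$ both $\Phi(X_{S_k})$ and $\Phi(X_{S_k+1})$ lie in a fixed compact subset of $(0,1)$. On this event, Taylor's formula gives
$$|\delta_k|\le C(H^2/n^2+1/n)+(Z_k-X_{S_k}).$$
The last term is at most $CE_{S_k+1}/n$, and at most $1/n$ for a canonical attack.

The complementary event has probability at most $C/n$, and on it $|\delta_k|\le\max_i|X_i|+CH^2/n^2$. By the Gaussian tail bound, its contribution is at most $C\sqrt\lambda/n$. ∎

### A.2. Reduction to fixed weights

Let $A$ be rank-weighted, and let $\bar c_k$ be the null expectation of the weight it gives to rank $k$ in column $j$. Choose $\mathcal I_m$ uniformly at random. Apply any canonical attack to column $j$, and independent invisible canonical attacks to the other columns.

The law of $(\xi,Z)$ in column $j$ does not depend on $\mathcal I_m$. Given $(\xi,Z)$, averaging over $\mathcal I_m$ makes the rank vector uniform. The other columns of $R$ are uniform and independent of all these variables. Thus $R$ has the null law and is independent of $Z$, and
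$$\mathbb EA_j=\sum_k\bar c_k\,\mathbb EZ_k.\tag{2}$$
Some fixed set $\mathcal I_m$ has absolute bias at least $|\sum_k\bar c_k\mathbb EZ_k|$.

Suppose that $\bar c_k>0$ for some $k>n-n_m$. Take a uniform pattern independent of $X$, and add $x>0$ to every malicious value above $X_h$. No rank changes, so (2) still holds. No order statistic decreases, and $Z_k$ increases by $x$ with positive probability. Letting $x\to\infty$ gives $b_n(A)=\infty$. The case $k\le n_m$ is symmetric.

Since $b_r\ge b_n$, we may assume in all lower bounds that $\bar c$ is supported on central ranks.

### A.3. Proof of Theorem 3.3

Put $a=\varepsilon/10$ and $k_0=\lfloor n/2\rfloor$. Independently of $X$, let $\Delta$ equal $3a$ with probability $1/4$ and $-a$ otherwise. Obtain $S_{k_0}$ from $qk_0\pm h\Delta$ by mean-preserving random rounding, and arrange the ones uniformly within each half. This is feasible for large $n$, and $\mathbb E\xi_k=q$ for every $k$. So each sign gives a 1-invisible attack.

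Write $u=k/n$ and $\theta=2\min(u,1-u)$. Given $\Delta$, the ratio $S_k/h$ concentrates at $u\pm\Delta\theta$ by the hypergeometric tail bound. Uniformly over central $k$, it follows that
$$\mathbb E_\pm Z_k=\mathbb EQ(u\pm\Delta\theta)+o(1).$$
Up to $o(1)$, the difference $\mathbb E_+Z_k-\mathbb E_-Z_k$ is therefore
$$\tfrac14\big[Q(u+3a\theta)-3Q(u+a\theta)+3Q(u-a\theta)-Q(u-3a\theta)\big]=2a^3\theta^3Q'''(\tilde u)$$
for some $\tilde u\in(0,1)$. Here $\theta\ge2\varepsilon$ and $Q'''=(1+2Q^2)(Q')^3\ge(2\pi)^{3/2}$. By (2), one of the two attacks has bias at least $c$. When the weights are fixed, that attack can be applied independently to every column. ∎

### A.4. Proof of Theorem 3.4

Let $k=(n+1)/2$ and $s^2=q\varepsilon k(n-k)/(n-1)\sim\varepsilon h/4$. Under a 2-invisible attack, $\tau=W_k/s$ has mean zero and variance one. Put
$$\tilde\beta_n(u)=s^{-1/2}\big(\beta(qk+su)-\beta(qk)\big).$$
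Since $\mathbb E\max_{1\le i\le h+1}E_i\le C\lambda$, Lemma 3.2 gives
$$\mathbb EZ_k=\frac{Q'(k/n)\sqrt s}{h}\,\mathbb E\tilde\beta_n(\tau)+O(\lambda/n).\tag{3}$$
The prefactor is asymptotic to $\sqrt\pi\,\varepsilon^{1/4}h^{-3/4}$.

**Passage to Brownian motion.** Doob's inequality on dyadic ranges gives, for $U\ge1$,
$$\Big\|\sup_{|u|\le U}|\tilde\beta_n(u)|\Big\|_4\le C\sqrt U,\qquad \Big\|\sup_{|u|\ge U}|\tilde\beta_n(u)/u|\Big\|_4\le C/\sqrt U.$$
The same bounds hold for $B$. By Donsker's theorem and Skorokhod representation, we can thus couple the processes so that $\sup_u|\tilde\beta_n(u)-B(u)|/(1+|u|)\to0$ in $L^2$. By gluing, a coupling of $\tau$ with either process extends to both. Then $\mathbb E\tilde\beta_n(\tau)=\mathbb EB(\tau)+o(1)$, uniformly over $\tau$ with $\mathbb E\tau^2=1$.

Kolmogorov's criterion and Brownian scaling give
$$|B(u)-B(u')|\le K|u-u'|^{1/4}(1+|u|+|u'|)^{3/4}$$
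with $K\in L^2$. By Hölder's inequality, $\mathcal F$ is continuous in the 2-Wasserstein distance.

**Invisible attacks.** The law of $\tau$ is a standardized hypergeometric law, which converges to $\mathcal N(0,1)$ in that distance. Every coupling of this law with the walk is realized by an invisible attack: arrange the ones uniformly in the first $k$ and the last $n-k$ positions. Now (3) gives the formula for $b_n$.

**2-invisible attacks.** Put $\zeta=v^{3/4}$, and let $\tau^*$ be the almost surely unique maximizer of $B(u)-\zeta u^2$. It is symmetric, and by scaling its variance is $\zeta^{-4/3}v=1$. Groeneboom's identity states that $\mathbb E\max_u(B(u)-\zeta u^2)=3\zeta\,\mathbb E(\tau^*)^2$ (Groeneboom, 2011; Janson, 2013, equation (1.7)). So whenever $\mathbb E\tau^2=1$,
$$\mathbb EB(\tau)\le\mathbb E\max_u(B(u)-\zeta u^2)+\zeta=4\zeta=\gamma_2,\tag{4}$$
with equality for $\tau=\tau^*$. The same bound holds for $-B$, which proves the upper bound on $b_2$.

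For the lower bound, truncate $\tau^*$ at $\pm\lambda$, multiply it by $c_n$, and round it to the lattice $(\mathbb Z-qk)/s$ while preserving the mean. By continuity, some $c_n\to1$ makes the variance exactly one. The resulting laws converge to that of $\tau^*$ in the 2-Wasserstein distance.

Arrange the ones uniformly in the two parts, as before. The first two moments of $\xi$ depend only on those of $S_k$, so the attack is 2-invisible by Lemma 3.1. Continuity of $\mathcal F$ gives the formula for $b_2$.

**Comparison of the constants.** Let $G$ be an independent standard Gaussian variable, and let $\tau$ be whichever of $\pm|G|$ has the larger value of $B$. This shows that $\gamma_\infty>0$.

If $\gamma_\infty=\gamma_2$, there are Gaussian variables $\tau$ for which the gap in (4) tends to zero. Uniqueness of the maximizer then forces $\tau-\tau^*\to0$ in probability, so $\tau^*$ is Gaussian. But its density is $O(e^{-c|u|^3})$ (Groeneboom, 1989, Corollary 3.4), a contradiction. ∎

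### A.5. Proof of Theorem 3.5: the upper bound

**Lemma A.1.** *For a $\kappa$-balanced attack and any nonnegative random variables $f_0,\dots,f_h$,*
$$\mathbb E\sum_{k=1}^nf_{S_k}\le Cn\max_i\|f_i\|_3.$$

*Proof.* Let $N_i=\#\{k:S_k=i\}$. If $N_{S_k}\ge2L+2$, then the $L$ ranks just before $k$ or the $L$ ranks just after $k$ are all malicious. By (1) and Chebyshev's inequality, this has probability at most $C/L$. Hence
$$\mathbb E\sum_iN_i^{3/2}=\sum_k\mathbb EN_{S_k}^{1/2}\le Cn.$$
Apply Hölder's inequality to $\mathbb E\sum_iN_if_i$. ∎

**Lemma A.2.** *For a $\kappa$-balanced attack and every interval of ranks $J=(k_0,k_1]$,*
$$\Big|\mathbb E\sum_{k\in J}\beta(S_k)\Big|\le\kappa\frac{\sqrt\varepsilon}\pi|J|\lambda+Cn\lambda^{2/3}.$$

*Proof.* Put $N=|J|$. If $N\le\sqrt n$, the bound $N\,\mathbb E\beta^*\le Cn$ suffices. Assume that $N>\sqrt n$, and interpolate $S$ and $W$ linearly.

**Step 1: scales.** Let $\phi_\ell$ be the $\mathcal N(0,\ell^2)$ density, and put $\beta_\ell=\beta*\phi_\ell$. Set $\ell_0=\lceil\lambda\rceil$ and $\ell_{i+1}=\min(\lfloor\ell_i^{3/2}\rfloor,N)$. This sequence reaches $N$ in $O(\log\lambda)$ steps, and
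$$\beta=(\beta-\beta_{\ell_0})+\sum_i(\beta_{\ell_i}-\beta_{\ell_{i+1}})+\beta_N.$$

Call a bound *typical* if it fails with probability $O(n^{-20})$. The terms estimated below have $L^2$ norm $O(n^5)$, so failure events contribute $o(1)$. We may therefore treat typical bounds as deterministic when bounding absolute values.

By Bernstein's inequality, typically
$$\Big|\sum_ia_i(E_i-1)\Big|\le C\big(\|a\|_2\sqrt\lambda+\|a\|_\infty\lambda\big),$$
simultaneously for polynomially many deterministic sequences $a$. Apply this on a fine grid. For scales $\ell\le L$ in our sequence, with suprema over $[0,n]$, we obtain typically
$$\|\beta_\ell-\beta_L\|_\infty\le C\sqrt{L\lambda},\qquad \|\beta_\ell'\|_\infty\le C\sqrt{\lambda/\ell},\qquad \|\beta_\ell''\|_\infty\le C\sqrt{\lambda/\ell^3}.\tag{5}$$

**Step 2: the finest and coarsest scales.** The variables $f_i=\sup_{|y-i|\le1}|\beta(i)-\beta_{\ell_0}(y)|$ satisfy $\|f_i\|_3\le C\sqrt{\ell_0}$. By Lemma A.1, replacing $\sum_{k\in J}\beta(S_k)$ by $\int_J\beta_{\ell_0}(S(t))\,dt$ costs $O(n\sqrt\lambda)$ in expectation.

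Next, $\mathbb E\beta_N(qt)=0$ and $\mathbb E|W(t)|\le C\sqrt n$. So (5) gives
$$\Big|\mathbb E\int_J\beta_N(S(t))\,dt\Big|\le CN\sqrt{\lambda/N}\,\sqrt n\le Cn\sqrt\lambda.$$

It remains to prove, for consecutive scales $\ell<L\le\ell^{3/2}$ and $\psi=\beta_\ell-\beta_L$, that
$$\Big|\mathbb E\int_J\psi(S(t))\,dt\Big|\le\kappa\frac{\sqrt\varepsilon}\pi N\log\frac L\ell+Cn\sqrt\lambda\log\lambda.\tag{6}$$
Indeed, the terms $\log(L/\ell)$ sum to at most $\lambda$, and $\sqrt\lambda(\log\lambda)^2\le C\lambda^{2/3}$.

**Step 3: linearization on blocks.** Cut $J$ into blocks of integer lengths between $L$ and $2L$. On a block $(t_0,t_0+D]$, let $\bar S$ be the chord of $S$, and put
$$V=S-\bar S,\qquad \Delta=W(t_0+D)-W(t_0),\qquad y(t)=S(t_0)+q(t-t_0).$$
Then $|\bar S-y|\le|\Delta|$. By (1), both $\mathbb EV(t)^2$ and $\mathbb E\Delta^2$ are at most $CL$. Taylor's formula gives
$$\psi(S)=\psi(\bar S)+\psi'(y)V+O\big(\|\psi''\|_\infty(V^2+\Delta^2)\big).$$
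By (5) and $L\le\ell^{3/2}$, the last term contributes $O(\sqrt\lambda)$ per unit length.

Since $\bar S'=q+\Delta/D$, we have
$$\psi(\bar S)=q^{-1}\psi(\bar S)\bar S'-\psi(\bar S)\Delta/(qD).$$
The second term also contributes $O(\sqrt\lambda)$ per unit length. Over all blocks, the first term integrates to $q^{-1}\int_{S_{k_0}}^{S_{k_1}}\psi$. This differs from the centered variable $q^{-1}\int_{qk_0}^{qk_1}\psi$ by at most $C\|\psi\|_\infty(|W_{k_0}|+|W_{k_1}|)$, which contributes $O(n\sqrt\lambda)$.

**Step 4: the main term.** On a block, use the orthonormal basis
$$e_\omega(t)=\sqrt{2/D}\,\sin\big(\pi\omega(t-t_0)/D\big),\qquad\omega\ge1.$$
For a deterministic integer $a\in[0,h]$, define
$$g_\omega(a)=\int\psi'(a+q(t-t_0))\,e_\omega(t)\,dt,\qquad w_\omega=\int Ve_\omega.$$
Then $\int\psi'(y)V=\sum_\omega g_\omega(S_{t_0})w_\omega$.

The function $V$ vanishes at both ends of the block. Integration by parts therefore writes $w_\omega$ as $D/(\pi\omega)$ times a linear form in $(\xi_k-q)$ whose coefficient vector has norm at most one. By (1),
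$$\mathbb Ew_\omega^2\le\kappa^2q\varepsilon\Big(\frac D{\pi\omega}\Big)^2.\tag{7}$$

For fixed $a$, the linear map $(E_i-1)_i\mapsto(g_\omega(a))_\omega$ has Euclidean operator norm at most $q^{-1/2}$. This holds because convolution with $\phi_\ell-\phi_L$ has a Fourier multiplier in $[0,1]$, and dilation by $q$ has norm $q^{-1/2}$. The entries of the map are $O(L^{-1/2})$. Hence $\mathbb Eg_\omega(a)^2\le1/q$, and typically $|g_\omega(a)|\le C\sqrt\lambda$ for all $a$ and all $\omega\le n$.

Put $\Omega=L/\ell$, and split the sum into three ranges.

*Low frequencies, $\omega\le\min(\lambda^2,\Omega)$.* By the last bound and (7), these contribute at most $CD\sqrt\lambda\log\lambda$.

*High frequencies, $\omega>\Omega$.* By Cauchy–Schwarz, Bessel's inequality, (5) and (7), these contribute at most
$$C\sqrt{D\lambda/\ell}\cdot D/\sqrt\Omega\le CD\sqrt\lambda.$$

*Middle frequencies, $\lambda^2<\omega\le\Omega$.* With sums over this range, put
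$$H=\sum\omega^{-1}\le\log\Omega,\qquad F(a)=\Big(\sum g_\omega(a)^2/\omega\Big)^{1/2}.$$
Then $\mathbb EF(a)\le\sqrt{H/q}$, and $F(a)$ is a $C/\lambda$-Lipschitz function of $(E_i)$.

A function $F$ of independent standard exponentials that is 1-Lipschitz in the Euclidean norm satisfies $\mathbb P(|F-\mathbb EF|>x)\le Ce^{-cx}$, with constants independent of the dimension (Bobkov and Ledoux, 1997). So typically $F(a)\le\sqrt{H/q}+C$ for all $a$, including the attacker's choice $a=S_{t_0}$. By Cauchy–Schwarz and (7), the middle range contributes at most
$$\big(\sqrt{H/q}+C\big)\,\mathbb E\Big(\sum\omega w_\omega^2\Big)^{1/2}\le\kappa\frac{\sqrt\varepsilon}\pi D\log\Omega+CD\sqrt\lambda.$$
Summing over the blocks proves (6). ∎

Now average Lemma 3.2 over a wide window $I$. By symmetry, $Q(k/n)$ averages to $O(1/n)$. Lemma A.1, with $f_i=E_{i+1}$, controls the remainders.

On $I$, the function $Q'(k/n)$ is bounded, and each of its superlevel sets is a union of at most two intervals. Integrating Lemma A.2 over the levels shows that every $\kappa$-balanced attack satisfies
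$$|\mathbb ET_I|\le\kappa a_I\rho_n+C\lambda^{11/12}/n.\tag{8}$$
Taking $\kappa^2=n/(n-1)$ proves the upper bound.

The proof of (8) uses only $0\le n_m\le t<n/2$ and $t\ge cn$. Its constant is uniform under these conditions, even when $\varepsilon$ is small.

### A.6. Proof of Theorem 3.5: the lower bound

**Lemma A.3.** *For each $\eta>0$, each sign and all large $n$, there is an invisible canonical attack such that, for every central $k$,*
$$\pm\big(\mathbb EZ_k-Q(k/n)\big)\ge(1-\eta)\,Q'(k/n)\rho_n.$$

*Proof.* **Step 1: a Hilbert transform coupling.** Fix a large integer $\ell$, and let $N=\lfloor h/\ell\rfloor$. Define an $N\times N$ matrix by
$$K_{ab}=\pm\frac1{\pi(b-a)}\quad(a\ne b),\qquad K_{aa}=0.$$
Hilbert's inequality states that $\|K\|_{\rm op}\le1$ (Montgomery and Vaughan, 1974). So there are jointly Gaussian vectors $g,g'\in\mathbb R^N$, each standard, with $\operatorname{Cov}(g_a,g'_b)=K_{ab}$.

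We construct independent geometric variables $Y_0,\dots,Y_h$ on $\{0,1,\dots\}$, with mean $\varepsilon/q$ and variance $\varepsilon/q^2$, jointly with $(E_i)$. Divide the indices $1,\dots,N\ell$ into $N$ consecutive blocks. Let the sum $x_a$ of the $E_i$ in block $a$ be the increasing quantile transform of $g_a$. Let the sum $y_a$ of the $Y_i$ in that block be the increasing quantile transform of $g'_a$. Split these sums independently according to their correct conditional laws, and draw all remaining variables independently.

Expanding the two transforms in Hermite polynomials gives
$$\operatorname{Cov}(x_a,y_b)=\ell\frac{\sqrt\varepsilon}q\big(\vartheta K_{ab}+O(K_{ab}^2)\big),\qquad \vartheta=\operatorname{corr}(x_1,g_1)\operatorname{corr}(y_1,g'_1).$$
By the central limit theorem in the 2-Wasserstein distance, $\vartheta\to1$ as $\ell\to\infty$. The convergence is uniform for $q$ in compact subsets of $(0,1)$.

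The exponentials and geometric variables within one block are independent, because $K_{bb}=0$. For $i$ in block $b$, it follows that
$$\mathbb E[\beta(i)(1+Y_i)]=\frac1\ell\sum_{a<b}\operatorname{Cov}(x_a,y_b)=\pm\vartheta\frac{\sqrt\varepsilon}{\pi q}\log b+O(1).\tag{9}$$

**Step 2: an exactly uniform pattern.** Form a word with $h$ ones, with $Y_0$ initial zeros and $Y_i$ zeros after the $i$th one. Given $Y=\sum_iY_i$, this word is uniform. Delete uniformly chosen zeros, or insert zeros in uniformly chosen slots, until there are exactly $n_m$ zeros. Both operations preserve uniformity, so the final pattern $\xi$ is uniform.

For any interval of ranks $J=(k_0,k_1]$,
$$\Big|\sum_{k\in J}\beta(S_k)-\sum_{qk_0<i\le qk_1}\beta(i)(1+Y_i)\Big|\le C\beta^*\Big(1+|Y-n_m|+\max_k|W_k|\Big).$$
Indeed, the adjustment changes $|Y-n_m|$ letters. Moreover, the sets $J$ and $\{k:qk_0<S_k\le qk_1\}$ differ only within distance $\max_k|W_k|/q$ of $k_0$ and $k_1$.

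We have $\mathbb E(Y-n_m)^2\le Cn$. Also $\mathbb E\max_kW_k^2\le Cn$, by Doob's inequality for the martingale $W_k/(n-k)$ on $k\le n/2$ and by symmetry. So the right side has expectation $O(n)$. Summing (9) gives
$$\mathbb E\sum_{k\in J}\beta(S_k)=\pm\vartheta\frac{\sqrt\varepsilon}\pi|J|\lambda+O_\ell(n).\tag{10}$$

**Step 3: from intervals to individual ranks.** Choose $s$ uniformly from $\{0,\dots,n_m\}$, and call the positions $s+1,\dots,s+n-n_m$ *inner*. Draw the other positions from their marginal law under a uniform pattern. Let $a$ be the number of ones before the inner positions, and let $h'$ be the number of ones needed inside.

The law of $h'$ does not depend on $s$. With probability $1-o(1)$, the ratio $h'/(n-n_m)$ lies within $n^{-1/3}$ of $q$. In that case, couple the inner word with $(E_{a+i})_i$ by Steps 1 and 2, using length $n-n_m$ and $h'$ ones. Otherwise take them independent.

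The whole pattern is uniform. The exponentials have their correct joint law and are independent of $a$, so $\mathbb E\beta(a)=0$.

Let $D_{h'}(k)$ be the value of $\mathbb E\beta(S_k)$ for the inner construction. A central rank $k$ is inner for every $s$. Hence, by (10),
$$\mathbb E\beta(S_k)=\frac1{n_m+1}\,\mathbb E\sum_{s=0}^{n_m}D_{h'}(k-s)=\pm(\vartheta+o(1))\frac{\sqrt\varepsilon}\pi\lambda,$$
uniformly in $k$. Choose $\ell$ so that $\vartheta>1-\eta/2$, and apply Lemmas 3.1 and 3.2. ∎

Averaging Lemma A.3 over $I$ gives $b_n(T_I)\ge(1-o(1))a_I\rho_n$. Since $b_n\le b_r\le b_2$, this completes the proof of Theorem 3.5. ∎

### A.7. Proof of Theorem 3.6

By Section A.2, we may assume that $\bar c$ is supported on central ranks. Insert the two attacks of Lemma A.3 into (2). Since $Q'\ge\sqrt{2\pi}$, the two expectations differ by at least $2(1-\eta)\sqrt{2\pi}\,\rho_n$. One of them therefore has absolute value at least $(1-\eta)\sqrt{2\pi}\,\rho_n$. Theorem 3.5, applied to $T^\circ$, gives the matching upper bound.

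The claim about infinite bias was proved in Section A.2. When $p\ge n$, there is a rank matrix in which every row has rank $n$ in some column. On this matrix, which has positive null probability, MANDERA gives weight to a non-central rank whichever nodes it retains. ∎

### A.8. Proofs of Theorem 3.7 and Corollary 3.8

**Part (a).** Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$ in $\mathbb R^n$. Under the null law, $\mathbb E\Lambda=\Pi\otimes\Pi$. Moreover, $\Lambda$ is a sum of independent positive semidefinite matrices of norm $(n-1)^2/p$. The $P_j$ are independent and centered, with operator norm one.

For $0<x\le1$, the matrix Chernoff and Bernstein inequalities (Tropp, 2012, Theorems 1.1 and 1.6) give
$$\mathbb P(\|\Lambda\|_{\rm op}>1+x)\le n^2e^{-x^2p/(3n^2)},\qquad \mathbb P(\|\bar P\|_{\rm op}>x)\le2ne^{-x^2p/3}.$$
Take $x=\lambda^{-1/4}$ in the first bound and $x=1/n$ in the second.

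**Part (b).** Let $\mathcal E$ be the event that the audit passes and $d>a_I\rho_n+C_0\lambda^{11/12}/n$. Suppose that $\mathbb P(\mathcal E)>e^{-p/n^2}$. Condition on $\mathcal E$, and select a column uniformly at random.

Put $u=\mathbf 1_{\mathcal I_b}-q\mathbf 1$, so that $\|u\|_2^2=nq\varepsilon$. In column $j$,
$$\sum_ka_k(\xi_k-q)=u^\top P_ja.$$
The two audit conditions therefore show that the selected pattern satisfies (1), with $\kappa^2=(1+\lambda^{-1/4})n/(n-1)$.

The conditional law of the benign matrix has relative entropy at most $p/n^2$ with respect to its original product law. By superadditivity and convexity, the selected benign column has relative entropy at most $n^{-2}$. By Pinsker's inequality, we can couple it with an exactly Gaussian column so that the two differ with probability at most $1/n$.

Keep the pattern. Keep the malicious values when the two columns agree, and place them canonically otherwise. This defines a $\kappa$-balanced attack on the Gaussian column, and its trimmed mean $T^*$ satisfies (8).

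Choose $x=C\sqrt\lambda$ so that $f=(\max_i|X_i|-x)_+$ satisfies $\log\mathbb Ee^f\le n^{-2}$ under the Gaussian law. The entropy inequality gives $\mathbb Ef\le2n^{-2}$ under either law. Each trimmed mean is bounded in absolute value by the largest absolute benign value in its column, so
$$\big|\mathbb E[d\mid\mathcal E]-\mathbb ET^*\big|\le2x/n+4n^{-2}.$$
Thus $\mathbb E[d\mid\mathcal E]\le a_I\rho_n+C\lambda^{11/12}/n$, where $C$ does not depend on $C_0$. This is a contradiction when $C_0>C$. The lower tail is treated in the same way.

**Part (c).** Apply the attack of Lemma A.3, with $\eta/2$ in place of $\eta$, independently to all columns. Each trimmed mean has variance at most $C\lambda$. Hence $\operatorname{Var}(d)\le C\lambda/p=o(\rho_n^2)$, and Chebyshev's inequality finishes the proof. ∎

**Corollary 3.8.** By part (a), the benign set passes with probability tending to one. Each fixed set of $n_b$ nodes forms a system whose malicious fraction is at most $\varepsilon/q$, which is bounded away from $1/2$. Benign rows outside the set can be regarded as extra randomness of the attacker.

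By the uniformity noted after (8), part (b) applies to all these systems with the same constant. The probability that some set passes while having absolute drift above $C(\log n)/n$ is therefore at most $2^{n+1}e^{-p/n_b^2}$, which tends to zero. ∎

## References

- Alistarh, D., Allen-Zhu, Z. and Li, J. (2018). Byzantine stochastic gradient descent. *NeurIPS*.
- Angelos, J., Cowen, C. and Narayan, S. (1992). Triangular truncation and finding the norm of a Hadamard multiplier. *Linear Algebra Appl.* 170.
- Bahadur, R. R. (1966). A note on quantiles in large samples. *Ann. Math. Statist.* 37.
- Baruch, G., Baruch, M. and Goldberg, Y. (2019). A little is enough: Circumventing defenses for distributed learning. *NeurIPS*.
- Bhagoji, A. N., Chakraborty, S., Mittal, P. and Calo, S. (2019). Analyzing federated learning through an adversarial lens. *ICML*.
- Bobkov, S. and Ledoux, M. (1997). Poincaré's inequalities and Talagrand's concentration phenomenon for the exponential distribution. *Probab. Theory Related Fields* 107.
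- Groeneboom, P. (1989). Brownian motion with a parabolic drift and Airy functions. *Probab. Theory Related Fields* 81.
- Groeneboom, P. (2011). Vertices of the least concave majorant of Brownian motion with parabolic drift. *Electron. J. Probab.* 16.
- Groeneboom, P. and Wellner, J. A. (2001). Computing Chernoff's distribution. *J. Comput. Graph. Statist.* 10.
- Huber, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* 35.
- Janson, S. (2013). Moments of the location of the maximum of Brownian motion with parabolic drift. *Electron. Commun. Probab.* 18.
- Karimireddy, S. P., He, L. and Jaggi, M. (2021). Learning from history for Byzantine robust optimization. *ICML*.
- Montgomery, H. L. and Vaughan, R. C. (1974). Hilbert's inequality. *J. London Math. Soc.* (2) 8.
- Schroeder de Witt, C., Sokota, S., Kolter, J. Z., Foerster, J. and Strohmeier, M. (2023). Perfectly secure steganography using minimum entropy coupling. *ICLR*.
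- Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.
- van Handel, R. (2025). On the subgaussian comparison theorem. arXiv:2512.18588.
- Xie, X. et al. (2023). Adversarial client detection via non-parametric subspace monitoring in the Internet of Federated Things. arXiv:2310.01537.
- Yin, D., Chen, Y., Ramchandran, K. and Bartlett, P. (2018). Byzantine-robust distributed learning: Towards optimal statistical rates. *ICML*.
- Zhu, W., Zhao, B. Z. H., Luo, S. and Deng, K. (2021). MANDERA: Malicious node detection in federated learning via ranking. arXiv:2110.11736.
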